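\documentclass[10pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\T}{^{\top}}
\newcommand{\pf}{\noindent\textit{Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Estimating the Fourth Moment of High Dimensional Data:\\ A Phase Transition at $p=n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identity tests of Wang, Yang, Miao and Cao for data $X=\Sigma^{1/2}Y+\mu$ are centered by the fourth moment $3+\Delta$ of the latent entries. A sample of size $n$ in dimension $p$ contains $np$ such entries, and we ask whether all of them can be used to estimate $\Delta$ when $\Sigma$ is unknown. When $p/n$ stays below one, we construct an estimator with the optimal error $(np)^{-1/2}$, with no assumption on the eigenvectors of $\Sigma$. When $p/n$ tends to any limit above one, we prove that every estimator is worse by a power of $n$. When $p\ge n^{1+\epsilon}$, the minimax error is of exact order $n^{-1/2}$, the same as for a single coordinate.
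\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be $p$-dimensional observations from the model
\begin{equation}\label{model}
X_k=\Sigma^{1/2}Y_k+\mu,\qquad k=1,\dots,n,
\end{equation}
where $\mu$ and $\Sigma$ are unknown, $\Sigma^{1/2}$ is the positive definite square root, and the matrix $\mathcal Y=(Y_1,\dots,Y_n)$ has independent and identically distributed (i.i.d.) entries with mean $0$, variance $1$ and fourth moment $3+\Delta$. Our aim is to estimate $\Delta$.

This parameter enters the central limit theorems of random matrix theory (RMT) for linear spectral statistics \citep{PZ,NY}. \citet{WYMC} used it to extend the corrected likelihood ratio test (CLRT) of \citet{Bai09} and the test of \citet{LW} to non-Gaussian data. They treated $\Delta$ as given and closed by asking for an accurate estimator. \citet{LBA} obtained a consistent one from the first of the identities
\begin{equation}\label{ident}
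\Var|X_1-\mu|^2-2\tr\Sigma^2=\Delta\sum_i\Sigma_{ii}^2,\qquad
\sum_i\kappa_4(X_{i1})=\Delta\sum_{i,j}(\Sigma^{1/2})_{ij}^4,
\end{equation}
where $\kappa_4$ is the fourth cumulant. Recently, \citet{LWL} compared the two identities to test the fit of (\ref{model}). Their analysis is on the scale $n^{-1/2}$, and it assumes that $\Sigma-I$ has effective rank $o(\sqrt p)$.

However, $\Delta$ is shared by $np$ independent variables. If $\Sigma$ were known, the error would be of order $(np)^{-1/2}$. To our knowledge, it has not been asked whether this gain from the dimension survives when $\Sigma$ is unknown. We show that it survives for $p/n<1$, which is the range of the CLRT, that part of it is lost for every limit $p/n>1$, and that all of it is lost for $p\ge n^{1+\epsilon}$.

Section 2 defines the estimator and states the two theorems, and Section 3 concludes. The preliminary results and all proofs are collected in the Appendix.

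\section{Main Results}
Write $A=\Sigma^{1/2}$ and $y=p/n$, and assume $n\ge4$. Fix $M>1$, $K\ge105$ and $\epsilon>0$. Let $\Theta$ be the class of models (\ref{model}) with
\[
\|\Sigma\|\le M\,p^{-1}\tr\Sigma,\qquad EY_{11}^8\le K,
\]
where $\|\cdot\|$ is the spectral norm. The minimax error is
\[
\mathcal R(n,p)=\inf_{\hat\Delta}\sup_{\Theta}E|\hat\Delta-\Delta|.
\]
The letters $c$ and $C$ denote positive constants that depend only on $M,K,\epsilon$.

We start from the second identity in (\ref{ident}). Its left side has the unbiased estimator
\[
\hat\kappa=\sum_{i=1}^p\frac{n^2\{(n+1)m_{4i}-3(n-1)m_{2i}^2\}}{(n-1)(n-2)(n-3)},\qquad
m_{ri}=\frac1n\sum_{k=1}^n(X_{ik}-\bar X_i)^r,
\]
a sum of Fisher's $k$-statistics. It remains to estimate $Q(A)=\sum_{i,j}A_{ij}^4$. We use the formula
\[
A=\frac1\pi\int_0^\infty\Sigma(\Sigma+xI)^{-1}x^{-1/2}\,dx
\]
and a change of spectral variable, as in the G-estimation of Girko and of \citet{Mestre}. Put
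\[
\mathfrak S_n=\frac1n\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)\T,\qquad F(\la)=\mathfrak S_n(\mathfrak S_n+\la I)^{-1}.
\]
For $y<1$ and $x>0$, let $\hat\la(x)$ be the unique positive root of $\la=x\{1-n^{-1}\tr F(\la)\}$. Define
\begin{equation}\label{est}
\hat A=\frac1\pi\int_0^\infty F(\hat\la(x))\,x^{-1/2}\,dx,\qquad
\hat\Delta_n=\big[\hat\kappa/Q(\hat A)\big].
\end{equation}
Here $[\,\cdot\,]$ is the projection onto the interval from $-2$ to $K$, and a ratio with zero denominator is read as $0$.

\begin{thm}\label{small}
When $y\le1-\epsilon$,
\[
\frac{c}{\sqrt{np}}\le\mathcal R(n,p)\le\sup_\Theta E|\hat\Delta_n-\Delta|\le\frac{C}{\sqrt{np}}.
\]
The first inequality holds for all $n$ and $p$.
\end{thm}

Thus, if $p/n$ converges in $(0,1)$, the centering terms of \citet{WYMC} can be estimated with error $O(1/n)$, under the null hypothesis and under all alternatives in $\Theta$. Compared with \citet{LWL}, the scale improves from $n^{-1/2}$ to $n^{-1}$, and $\Sigma$ need not be near $I$ or well conditioned. The next theorem shows that the restriction on $y$ applies to every estimator.

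\begin{thm}\label{large}
When $y\ge1+\epsilon$,
\[
c\,n^{-\frac12-\frac1{2+c\log y}}\le\mathcal R(n,p)\le C\,n^{-\frac12}.
\]
The lower bound remains true if $\mu=0$, the eigenvalues of $\Sigma$ lie between $1$ and $M$, and $Y_{11}$ is a symmetric mixture of two normal distributions.
\end{thm}

For fixed $y>1$ the lower bound is $cn^{-1+\gamma}$ with $\gamma>0$. For $p\ge n^{1+\epsilon}$ the factor $n^{1/(2+c\log y)}$ is bounded, so the two bounds match. In particular, if $p\asymp n^\beta$, then
\[
\mathcal R(n,p)\asymp
\begin{cases}n^{-(1+\beta)/2},&0\le\beta<1,\\ n^{-1/2},&\beta>1.\end{cases}
\]
The exponent rises to $1$ and then jumps back to $1/2$. The difficulty lies in the size of $\Delta$ only: by (\ref{kap}) below, $\hat\kappa$ recovers its sign whenever $|\Delta|\sqrt{np}\to\infty$, for any $p$.

The threshold has the following informal explanation. If $A$ has randomly rotated eigenvectors, the marginal cumulants show the product $\Delta(p^{-1}\tr A)^4$. Reversing the sign of some eigenvalues of $A$ leaves $\Sigma$ unchanged and imitates a change of $\Delta$. The model forbids negative eigenvalues. But the likelihood is stable as an analytic function of one eigenvalue $\theta$ in the region $|\theta^2-1|<\sqrt y$, a complex version of the contiguity region of \citet{OMH}. This region joins $1$ to $-1$ exactly when $y>1$, and then a change of sign can itself be imitated by rearranging positive eigenvalues.

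\section{Conclusions}
We determined the minimax rate for $\Delta$ when $p\le(1-\epsilon)n$ and when $p\ge n^{1+\epsilon}$. If $p/n$ has a positive finite limit other than $1$, the rate $(np)^{-1/2}$ is attainable if and only if that limit is below $1$. We have not settled the case $p/n\to1$, or the exact exponent for a fixed limit $y>1$. Theorem \ref{large} locates that exponent only to within $O(1/\log y)$ of $1/2$.

\section{Appendix}
\subsection{Preliminary results}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\|\cdot\|_m$ for the $L^m$ norm, and $\|\cdot\|_{TV}$ for the total variation norm.

If $Z$ has i.i.d.\ centered entries with bounded moments of order $2m\ge4$, then
\begin{equation}\label{quad}
\|a\T Z\|_{2m}\le C_m|a|,\qquad \|Z\T BZ-EZ\T BZ\|_m\le C_m\|B\|_F.
\end{equation}
These are the Marcinkiewicz--Zygmund inequality and Lemma B.26 of \citet{BS}.

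Theorem 1 of \citet{Tik} states the following. If an $N\times p$ matrix has i.i.d.\ entries $\xi$ with $\sup_aP(|\xi-a|\le1/2)\le1-c$, and $N\ge\max\{C,(1+c)p\}$, then its smallest singular value exceeds $c'\sqrt N$ with probability at least $1-e^{-c'N}$. The condition on the entries holds in $\Theta$, by the Paley--Zygmund inequality for $(Y_{11}-a)^2$.

Let $v$ be uniform on the unit sphere of a $d$-dimensional subspace. For $|a|\le1$ and $0\le\alpha<1$,
\begin{equation}\label{sphere}
E(a\T v)^{2k}\le(2k-1)!!\,d^{-k},\qquad Ee^{\alpha d(a\T v)^2/2}\le(1-\alpha)^{-1/2}.
\end{equation}
Four orthonormal coordinates of $\sqrt d\,v$ have density proportional to $(1-|x|^2/d)_+^{(d-6)/2}$. For $d\ge8$, its ratio $r_d$ to the standard normal density satisfies
\begin{equation}\label{df}
|r_d(x)-1|\le C(1+|x|^4)/d.
\end{equation}
Indeed, $r_d$ is bounded, and for $|x|^4\le d$ one expands its logarithm.

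If two jointly Gaussian centered vectors have largest canonical correlation $\varrho$, then Mehler's formula shows that even functions of them have correlation at most $\varrho^2$ in absolute value.

If two priors on $\Theta$ have $\Delta=\Delta_0$ and $\Delta=\Delta_1$, and give data laws with $\|\mathbb P_0-\mathbb P_1\|_{TV}\le1$, then Le Cam's inequality gives $\mathcal R\ge|\Delta_0-\Delta_1|/4$. Finally, if $U=\Delta V$ with $V>0$, then
\begin{equation}\label{ratio}
\big|[\hat U/\hat V]-\Delta\big|\le C(|\hat U-U|+|\hat V-V|)/V,
\end{equation}
as one sees by separating the cases $\hat V\ge V/2$ and $\hat V<V/2$.

\subsection{Proof of Theorem \ref{small}}
For $0<t<1$, let $f_t$ be the density of
\begin{equation}\label{family}
\sigma G+t\xi,\qquad \sigma^2=1-t^2,
\end{equation}
where $G$ is standard normal and $\xi$ is an independent random sign. This law has $\Delta=-2t^4$ and eighth moment at most $105$. Its Fisher information in $t$ is bounded near $t=1/2$. Le Cam's inequality with $\Sigma=I$, $t=1/2$ and $t=1/2+c(np)^{-1/2}$ gives the lower bound.

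For the upper bound we may assume that $n$ is large. By invariance, take $\mu=0$ and $\|\Sigma\|=1$. Then $A\succeq\Sigma$, so $Q(A)\ge\sum_iA_{ii}^4\ge p/M^4$. By (\ref{ratio}) it suffices to prove
\begin{equation}\label{kap}
\Var\hat\kappa\le Cy
\end{equation}
and
\begin{equation}\label{den}
E|Q(\hat A)-Q(A)|\le C\sqrt y.
\end{equation}

\medskip\noindent\textit{The numerator.}
This step is valid for every $p$. The statistic $\hat\kappa$ is a $U$-statistic with kernel $W=\sum_ig(X_{i1},\dots,X_{i4})$, where $g$ is a fixed symmetric quartic polynomial. Thus $\Var\hat\kappa\le4\Var W/n$.

Every quartic polynomial $\phi$ satisfies $\Var\phi(Y_{11})\le C\sum_{r=1}^4\{E\phi^{(r)}(Y_{11})\}^2$, because these expectations determine its nonconstant coefficients through a triangular system. The Efron--Stein inequality therefore gives
\[
\Var W\le C\sum_{k,r\le4}\sum_lE\Big\{\sum_iA_{il}^r\,\partial_k^rg(X_{i1},\dots,X_{i4})\Big\}^2\le Cp.
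\]
The last step uses (\ref{quad}) and the bound $\|A^{\circ r}\|\le\|A\|^r=1$ for Hadamard powers. This proves (\ref{kap}).

\medskip\noindent\textit{Resolvents.}
Put $S^0=n^{-1}\sum_kY_kY_k\T$, $D=\la\Sigma^{-1}$, $R=(S^0+D)^{-1}$ and $F_0=I-D^{1/2}RD^{1/2}$. Thus $F_0$ is $F(\la)$ computed without centering the data. Subscripts on $R$ denote deletion of the corresponding terms of $S^0$. For $\la\ge n^{-3}$, each resolvent with at most two deleted terms satisfies
\begin{equation}\label{res}
\|D^{1/2}R\|^2\le\|R\|,\qquad \big\|\,\|R\|\,\big\|_m\le C_m/(1+\la).
\end{equation}
The first bound follows from $D\preceq R^{-1}$. The second follows from Tikhomirov's theorem and $\|R\|\le1/\la$.

Let $q_k=Y_k\T R_kY_k/n$ and $b=1/(1+Eq_1)$, so that $c\le b\le1$ and
\begin{equation}\label{sm}
R_k-R=\frac{R_kY_kY_k\T R_k}{n(1+q_k)}.
\end{equation}
The function $\la/b$ is continuous and increasing in $\la$. Hence for $x\ge n^{-2}$ there is a unique $\la\ge n^{-3}$ with $\la=bx$. Fix this $\la$ and put $\omega=1/(1+x)$.

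\medskip\noindent\textit{Fluctuation.}
For a nonrandom matrix $B$, deleting $Y_k$ changes $\tr BF_0$ by $Y_k\T GY_k/\{n(1+q_k)\}$, where $G=R_kD^{1/2}BD^{1/2}R_k$ has $\|G\|_F\le\|R_k\|\|B\|_F$. This change differs from $\tr G/(n+\tr R_k)$, which does not involve $Y_k$, by at most
\[
n^{-1}|Y_k\T GY_k-\tr G|+n^{-2}|\tr G|\,|Y_k\T R_kY_k-\tr R_k|.
\]
By (\ref{quad}) and (\ref{res}), this has $L^4$ norm at most $C\omega\|B\|_F/n$. Burkholder's inequality gives
\begin{equation}\label{fluc}
\|\tr B(F_0-EF_0)\|_4\le C\omega\|B\|_F/\sqrt n.
\end{equation}

\medskip\noindent\textit{Bias.}
Since $ERS^0=E\{R_1Y_1Y_1\T/(1+q_1)\}$,
\[
(ER)(bI+D)=I+bE(R-R_1)-E\Big\{R_1Y_1Y_1\T\Big(\frac1{1+q_1}-b\Big)\Big\}.
\]
Also $b(bI+D)^{-1}=\Sigma(\Sigma+xI)^{-1}$. For $\|B\|\le1$, put $B_1=(bI+D)^{-1}D^{1/2}B$, which has norm at most $C\omega^{1/2}$, and now let $G=B_1D^{1/2}R_1$. Then
\begin{align*}
\tr B\{\Sigma(\Sigma+xI)^{-1}-EF_0\}={}&bE\tr B_1D^{1/2}(R-R_1)-\Cov\Big(Y_1\T GY_1,\frac1{1+q_1}\Big)\\
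&-(E\tr G)\Big(E\frac1{1+q_1}-b\Big).
\end{align*}
The first term is at most $C\omega y$ in absolute value, by (\ref{res}) and (\ref{sm}). The same two formulas and the Efron--Stein inequality show that $\tr G$ and $\tr R_1$ have variance at most $C\omega^2ny^2\le C\omega^2p$. With (\ref{quad}) we obtain
\[
\Var(Y_1\T GY_1)\le C\omega^2p,\qquad
0\le E\frac1{1+q_1}-b\le\Var q_1\le C\omega^2p/n^2.
\]
The other two terms are therefore also at most $C\omega y$, and duality gives
\begin{equation}\label{bias}
\|EF_0-\Sigma(\Sigma+xI)^{-1}\|_*\le C\omega y.
\end{equation}

\medskip\noindent\textit{Centering and the choice of $\la$.}
The matrix $F_0-F(\la)$ has rank at most one. Its norm is at most $1$ and equals $|D^{1/2}R\bar Y|^2/(1-\bar Y\T R\bar Y)$, so it is at most $\min\{1,2\|R\||\bar Y|^2\}$. We have $\|\,|\bar Y|^2\|_4\le Cy$. Using $\|R\|\le1/\la$ for $\la\ge1$, and Tikhomirov's theorem otherwise, we get
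\begin{equation}\label{cent}
\big\|\,\|F_0-F(\la)\|_*\big\|_4\le C\omega y.
\end{equation}

Let $\hat b(\la)=1-n^{-1}\tr F(\la)\ge\epsilon$. The identity $1-n^{-1}E\tr F_0=E(1+q_1)^{-1}$, together with (\ref{fluc}) and (\ref{cent}), gives $p\|\hat b(\la)-b\|_4\le C\omega\sqrt y$. Moreover,
\[
\hat b(\la)/\la=(1-y)/\la+n^{-1}\tr(\mathfrak S_n+\la I)^{-1}.
\]
Hence $\log\{\la/\hat b(\la)\}$ has derivative at least $1-y$ with respect to $\log\la$. This shows that $\hat\la(x)$ is well defined and that $|\log\hat\la(x)-\log\la|\le C|\hat b(\la)-b|$. The matrices $F(\la)$ commute, and their eigenvalues are $1$-Lipschitz in $\log\la$. Therefore
\begin{equation}\label{lam}
\big\|\,\|F(\hat\la(x))-F(\la)\|_*\big\|_4\le C\omega\sqrt y.
\end{equation}

\medskip\noindent\textit{Integration.}
Write $\hat A-A=N+\tilde N$, where $N=\pi^{-1}\int_{n^{-2}}^\infty(F_0-EF_0)x^{-1/2}dx$. The range $x<n^{-2}$ contributes at most $y$ in nuclear norm. Thus (\ref{fluc})--(\ref{lam}) yield
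\[
\|\tr BN\|_4\le C\|B\|_F/\sqrt n,\qquad \big\|\,\|\tilde N\|_*\big\|_4\le C\sqrt y.
\]
In particular $\|N_{ij}\|_4\le Cn^{-1/2}$. Since $|(a+z)^4-a^4-4a^3z|\le C(a^2z^2+z^4)$ and $\|A^{\circ3}\|\le1$,
\[
|Q(\hat A)-Q(A)|\le C\Big\{|\tr A^{\circ3}N|+\sum_{i,j}(A_{ij}^2N_{ij}^2+N_{ij}^4)+\|\tilde N\|_*+\|\tilde N\|_*^4\Big\}.
\]
The expectation is at most $C(\sqrt y+y+y^2)$. This proves (\ref{den}) and the theorem.\eop

\subsection{Three lemmas for Theorem \ref{large}}
The lower bound uses priors that match on analytic functions, in the tradition of \citet{LNS}, and Hermite expansions of spiked likelihood ratios, as in \citet{BKW}. Lemma \ref{refl} is in the spirit of the mean field limit of \citet{Kac}.

Let $y\ge1+\epsilon$ and $\rho=y^{1/4}$. Fix $\eta\in(0,1/4)$ with $(1+2\eta)/(1-2\eta)<\sqrt{1+\epsilon}$. The entries of $\mathcal Y$ have the density $f=f_t$ of (\ref{family}). The unit vector $v$ is independent of $\mathcal Y$, and $E_v$ averages over $v$ alone. The first lemma describes the dependence of the data on one eigenvalue.

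\begin{lem}\label{spike}
There is $c_0>0$ with the following property. Let $t\le c_0$ and $p\ge C$. Let $v$ be uniform on the unit sphere of a subspace of dimension $d\ge(1-2\eta)p$, and let $\pi_\theta$ be the law of $\{I+(\theta-1)vv\T\}\mathcal Y$. Then there is a polynomial $\phi(\theta)$, whose coefficients are signed measures, such that
\begin{align*}
\|\phi(\theta)\|_{TV}&\le C&&\text{for complex $\theta$ with }|\theta^2-1|\le\rho,\\
\|\phi(\theta)-\pi_\theta\|_{TV}&\le Cp^{-2}&&\text{for real $\theta$ with }|\theta^2-1|\le c_0.
\end{align*}
\end{lem}

\pf
Put $\kappa=\theta^2-1$ and $\tau=|\theta-1|t/\sigma$. Write one column as $\sigma G+t\xi$, with $G,\xi\in\mathbb R^p$. Applying $I+(\theta-1)vv\T$ amounts to keeping $\xi$ and changing the law of $v\T G$ to $N(\nu,1+\kappa)$, where $\nu=(\theta-1)t\,v\T\xi/\sigma$. For real $\theta$ with $|\kappa|\le c_0$, the likelihood ratio of $(G,\xi)$ is
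\[
\tilde\ell_{\theta,v}=\sum_{j\ge0}\frac{g_j}{j!}\mathrm{He}_j(v\T G),\qquad g_j=E_Z(\nu+\sqrt\kappa Z)^j,\quad Z\sim N(0,1).
\]
Each $g_j$ is a polynomial in $\theta$, so each term is defined for complex $\theta$.

Let $\tilde v$ be an independent copy of $v$ and $r=v\T\tilde v$. Terms of different degrees are orthogonal. The $j$th terms for $v$ and $\tilde v$ have inner product $b_jr^j$, where
\begin{equation}\label{bj}
b_0=1,\quad b_1=\tau^2r,\quad |b_2|\le\tfrac12(|\kappa|+2\tau^2)^2,\quad |b_j|\le\{4(|\kappa|+\tau^2)\}^j.
\end{equation}
Here we used $E(v\T\xi)^{2j}\le(2j-1)!!\le2^jj!$.

Let $\Lambda_j(\theta)$ be the part of total Hermite degree $j$ in $E_v\prod_{k\le n}\tilde\ell_{\theta,v}(G_k,\xi_k)$, and put $\mathcal M(z)=\sum_j|b_j|z^j$. Then $\|\Lambda_j\|_2^2$ is at most the expectation of $|r|^j$ times the coefficient of $z^j$ in $\mathcal M(z)^n$. Take $N=\lceil4\log_2p\rceil$. Define $\phi(\theta)$ as the image, under $(G,\xi)\mapsto\sigma G+t\xi$, of the measure with density $\sum_{j\le N}\Lambda_j(\theta)$.

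Suppose $|\kappa|\le\rho$, so that $\tau^2\le Ct^2\rho$. Put $z_0=c/\rho$ and $z=\min(|r|,z_0)$. For small $c$ and $c_0$, (\ref{bj}) gives $\mathcal M(z)\le1+(1+\eta)\rho^2r^2/2$. Hence
\[
\sum_{j\le N}\|\Lambda_j\|_2^2\le E\big\{(|r|/z)^N\mathcal M(z)^n\big\}
\le E\exp\Big\{\frac{Nr^2}{z_0^2}+\frac{1+\eta}2n\rho^2r^2\Big\}.
\]
Now $N/(z_0^2d)\le Cp^{-1/2}\log p$ and $(1+\eta)n\rho^2/d\le(1+\eta)/(1+2\eta)$. The first claim follows from (\ref{sphere}).

If $|\kappa|\le c_0$, then $\mathcal M(2|r|)\le1+r^2/4$. Since $n\le d$, we get $\sum_j2^j\|\Lambda_j\|_2^2\le Ee^{nr^2/4}\le C$. Thus $\sum_{j>N}\|\Lambda_j\|_2^2\le Cp^{-4}$, which gives the second claim.\eop

The second lemma expresses a negative eigenvalue through positive ones. It is here that $y>1$ is essential.

\begin{lem}\label{interp}
There is $c_1>0$ with the following property. For every integer $L\ge2$ there are points $1=a_1<\dots<a_L$ with $a_L^2\le\min(M,1+c_0)$, and real weights $c_{ij}$ with $\sum_ic_{ij}=1$ and $\sum_i|c_{ij}|\le e^{CL}$, such that every polynomial $\phi$ with coefficients in a complex Banach space satisfies
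\[
\Big\|\phi(-a_j)-\sum_ic_{ij}\phi(a_i)\Big\|\le Cy^{-c_1L}\sup_{|\theta^2-1|\le\rho}\|\phi(\theta)\|,\qquad j=1,\dots,L.
\]
\end{lem}

\pf
The odd function $\theta(z)=z\{(\rho^2-1)/(\rho-z^2)\}^{1/2}$ is analytic on the closed unit disc. There,
\[
|\theta(z)^2-1|=\rho\Big|\frac{\rho z^2-1}{\rho-z^2}\Big|\le\rho.
\]
Take $z_1,\dots,z_L$ equally spaced from $\rho^{-1/2}$ to $(1+c)\rho^{-1/2}$, and set $a_i=\theta(z_i)$. For small $c$ we have $z_L\le\rho^{-1/4}$, and the $a_i$ lie in the required range.

Let $\mathcal B(z)=\prod_i(z-z_i)/(1-z_iz)$ and $x=-z_j$. By the residue theorem,
\[
\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{\mathcal B(x)\phi(\theta(z))}{\mathcal B(z)(z-x)}\,dz=\phi(-a_j)-\sum_ic_{ij}\phi(a_i),\qquad
c_{ij}=\frac{\mathcal B(x)}{\mathcal B'(z_i)(x-z_i)}.
\]
On the circle, $|\mathcal B(z)|=1$ and $|z-x|\ge c$. Also
\[
|\mathcal B(x)|\le\{2z_L/(1+z_L^2)\}^L\le\{\cosh(\tfrac14\log\rho)\}^{-L}\le y^{-c_1L}.
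\]
This gives the error bound. The weights satisfy
\[
|c_{ij}|\le\prod_{k\ne i}\frac{|x-z_k|}{|z_i-z_k|}\le\frac{(CL)^{L-1}}{(i-1)!\,(L-i)!},
\]
so $\sum_i|c_{ij}|\le e^{CL}$. Taking $\phi=1$ shows that $|1-\sum_ic_{ij}|\le Cy^{-c_1L}$. Adding $1-\sum_ic_{ij}$ to $c_{1j}$ therefore preserves all the bounds.\eop

The third lemma shows that a random reflection acts like a small decrease of $t$. Put
\[
h=\{f''+(xf)'\}/f=-t\,\partial_t\log f_t.
\]
The second equality is checked on the characteristic function $e^{-\sigma^2s^2/2}\cos ts$. Let $\ell_v$ be the density of $(I-2vv\T)Y_1$, for fixed $v$, relative to the law of $Y_1$.

\begin{lem}\label{refl}
Let $\mathbb R^p$ be an orthogonal sum of subspaces $V_j$ of dimensions $d_j\ge d\ge C$. Choose $j$ with probability $d_j/p$, and then choose $v$ uniformly on the unit sphere of $V_j$. If $t^2(1+n/d)\le c$, then with $\delta=t^4$,
\[
\Big\|E_v\prod_{k=1}^n\ell_v(Y_k)-1-\frac2p\sum_{i,k}h(Y_{ik})\Big\|_2\le\frac Cd\Big(1+\frac nd\Big)^3(\sqrt n\,\delta+n\delta^2).
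\]
\end{lem}

\pf
\textit{Step 1: the density.}
Write $f=e^u\varphi$, with $\varphi$ the standard normal density. Then $u$ is even, $h=u''+(u'-x)u'$, and
\[
u''(x)=\sigma^{-4}\{t^4-t^2\tanh^2(tx/\sigma^2)\}.
\]
Consequently $|u''|\le C\min\{t^2,\delta(1+x^2)\}$, $|u'''|\le C\delta|x|$ and $|u''''|\le C\delta$.

Put $\beta=Eu''(Y_{11})$, $J=1-\beta$ and $w(x)=u'(x)-\beta x$. Then $Ew=Ew'=0$ and $f'/f=w-Jx$. Integrating by parts against $x$, $w$ and $x^3$ gives
\begin{equation}\label{ibp}
EY_{11}w=J-1,\qquad Ew^2=J(J-1),\qquad EY_{11}^3w=3(J-1)-2J\delta.
\end{equation}
Since $Ew^2\le C\delta^2$, we have $0\le J-1\le C\delta^2$. The last identity then gives $Ew^2\ge c\delta^2$.

\medskip\noindent\textit{Step 2: expansion in one subspace.}
In Steps 2--4, let $v$ be uniform on the sphere of a single subspace, with dimension $d$ and projection $P$. Let $Y,\tilde Y$ be two independent columns, and put $e_v=\ell_v-1$. Scalar functions act on vectors entrywise. We write $Z=O(a)$ if $\|Z\|_m\le C_ma$ for each fixed $m$, once $t$ is small enough; only finitely many $m$ are needed. We shall prove
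\begin{align}
E_ve_v(Y)&=\frac2d\Big\{(u'(Y)-Y)\T Pu'(Y)+\sum_iP_{ii}u''(Y_i)\Big\}+O(\delta/d),\label{one}\\
E_ve_v(Y)e_v(\tilde Y)&=O(\delta^2/d),\label{two}
\end{align}
where, in these steps, $Y_i$ denotes a coordinate of $Y$.

Put $\zeta=v\T Y$, $\psi=v\T w(Y)$ and $\chi=\sum_iv_i^2w'(Y_i)$. By (\ref{sphere}), $v_i^2=O(P_{ii}/d)$, so $\sum v_i^4=O(d^{-1})$ and $\sum v_i^6=O(d^{-2})$. Applying (\ref{quad}) given $v$, we find
\[
\zeta=O(1),\quad\psi=O(\delta),\quad\chi=O(\delta d^{-1/2}),\quad\sum_iv_i^3u'''(Y_i)=O(\delta/d).
\]
A reflection preserves the Gaussian density, so Taylor's formula gives
\[
\log\ell_v=\sum_i\{u(Y_i-2\zeta v_i)-u(Y_i)\}=-2\zeta\psi+2\zeta^2\chi+O(\delta/d).
\]
We also have $|\log\ell_v+2\zeta\psi|\le Ct^2\zeta^2$ pointwise. Given $v$, the variables $\zeta$ and $\psi/t^2$ are uniformly sub-Gaussian, so $\exp(2|\zeta\psi|+Ct^2\zeta^2)=O(1)$. We may therefore exponentiate:
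\begin{equation}\label{expand}
e_v=\mathsf a+2\mathsf b\chi+O(\delta/d),\qquad \mathsf a=e^{-2\zeta\psi}-1=O(\delta),\quad\mathsf b=\zeta^2e^{-2\zeta\psi}=O(1).
\end{equation}

\medskip\noindent\textit{Step 3: reduction to four Gaussian variables.}
Let $z_1,\dots,z_4$ be $Y$, $w(Y)/\delta$, $\tilde Y$, $w(\tilde Y)/\delta$, and let $\Gamma=(z_k\T Pz_l/d)_{k,l\le4}$. By (\ref{quad}) and polarization, $\Gamma-E\Gamma=O(d^{-1/2})$. By Step 1, $E\Gamma$ is block diagonal with eigenvalues between $c$ and $C$. The event $\|\Gamma-E\Gamma\|>c/2$ has probability at most $C_md^{-m}$ for every $m$. By H\"older's inequality it can be ignored in (\ref{one}) and (\ref{two}).

Outside this event, let $\Pi$ project onto the span of $Pz_1,\dots,Pz_4$, and put $x=\sqrt d\,\Pi v$. The variables $\zeta$, $\psi/\delta$ and their analogues for $\tilde Y$ are linear in $x$ and bounded by $C|x|$. With $W=\operatorname{diag}(w'(Y_i))$,
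\[
E_v(\chi\mid x)=\frac{x\T Wx}d+\Big(1-\frac{|x|^2}d\Big)\frac{\tr(P-\Pi)W}{d-4}.
\]
Moreover $\|\Pi W\Pi\|\le Cd^{-1}\sum_{i,k}|W_{ii}|(Pz_k)_i^2=O(\delta)$, since $(Pz_k)_i^2=O(P_{ii})$. Hence
\[
|E_v(\chi\mid x)-\bar\chi|\le(1+|x|^2)\,O(\delta/d),\qquad\bar\chi=d^{-1}\tr PW=O(\delta d^{-1/2}).
\]
After inserting (\ref{expand}) in (\ref{one}) and (\ref{two}), the term with two factors $\chi$ is already $O(\delta^2/d)$. In the remaining terms we may thus replace $\chi$ by $\bar\chi$. Since $|\mathsf a|\le C\delta|x|^2e^{C\delta|x|^2}$, (\ref{df}) then allows us to take $x$ standard normal, within the stated errors.

\medskip\noindent\textit{Step 4: the Gaussian integrals.}
For normal $x$,
\[
E_x\mathsf a=\mathcal D^{-1/2}-1,\quad E_x\mathsf b=\Gamma_{11}\mathcal D^{-3/2},\quad
\mathcal D=(1+2\delta\Gamma_{12})^2-4\delta^2\Gamma_{11}\Gamma_{22}.
\]
At $\Gamma=E\Gamma$, (\ref{ibp}) gives $\mathcal D=(2J-1)^2-4J(J-1)=1$. Thus $E_x\mathsf b=1+O(d^{-1/2})$ and $E_x\mathsf a=O(\delta d^{-1/2})$. More precisely, up to $O(\delta^2/d)$, $E_x\mathsf a$ is twice the centered version of
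\[
\delta^2\Gamma_{22}-(2J-1)\delta\Gamma_{12}+J(J-1)\Gamma_{11}=d^{-1}(u'(Y)-Y)\T Pu'(Y).
\]
This quantity has mean $-\beta$, while $\bar\chi=d^{-1}\sum_iP_{ii}u''(Y_i)-\beta$. Adding $E_x\mathsf a$ and $2\bar\chi E_x\mathsf b$ proves (\ref{one}).

The largest canonical correlation between $(\zeta,\psi)$ and $(\tilde\zeta,\tilde\psi)$ is $O(d^{-1/2})$, and $\mathsf a,\mathsf b$ are even functions. Mehler's formula gives $E_x\mathsf a\tilde{\mathsf a}=O(\delta^2/d)$ and $E_x\mathsf a\tilde{\mathsf b},\,E_x\tilde{\mathsf a}\mathsf b=O(\delta d^{-1/2})$. This proves (\ref{two}).

\medskip\noindent\textit{Step 5: all subspaces and all observations.}
Average (\ref{one}) and (\ref{two}) with weights $d_j/p$. The projections sum to $I$, so
\[
\Big\|E_ve_v(Y_1)-\frac2p\sum_ih(Y_{i1})\Big\|_2\le C\delta/d,
\]
and (\ref{two}) remains valid. Now expand $E_v\prod_k\{1+e_v(Y_k)\}$. The linear terms contribute independent centered errors, of total norm at most $C\sqrt n\,\delta/d$. The higher terms are orthogonal, with total squared norm
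\begin{equation}\label{high}
\sum_{k\ge2}\binom nkE\gamma^k,\qquad\gamma=E_{Y_1}e_v(Y_1)e_{\tilde v}(Y_1),\qquad E\gamma^k=\Big\|E_v\prod_{l\le k}e_v(Y_l)\Big\|_2^2.
\end{equation}
By (\ref{two}), $E\gamma^2\le C\delta^4/d^2$.

Next, $\ell_v$ is the conditional expectation of $\tilde\ell_{-1,v}$ given $\sigma G+t\xi$. By (\ref{bj}) with $\kappa=0$, the covariance of $\tilde\ell_{-1,v}$ and $\tilde\ell_{-1,\tilde v}$ is at most $Ct^2r^2$ in absolute value. Conditional expectation contracts the norm in (\ref{high}), so (\ref{sphere}) gives $E\gamma^k\le k!\,(Ct^2/d)^k$. Use this for $k\ge8$, and use $|n\gamma|^k\le(n\gamma)^2+(n\gamma)^8$ for $2\le k\le7$. Since $t^{16}=\delta^4$, the sum in (\ref{high}) is at most $C\delta^4\{(n/d)^2+(n/d)^8\}$.\eop

\subsection{Proof of Theorem \ref{large}}
\noindent\textit{Upper bound.}
We use the identity of \citet{LBA}. Take $\|\Sigma\|=1$ by scaling. Let $Z=(X_1-X_2)/\sqrt2$, $\tilde Z=(X_3-X_4)/\sqrt2$ and
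\[
U=(|Z|^2-|\tilde Z|^2)^2-4(Z\T\tilde Z)^2,\qquad V=\sum_iZ_i^2\tilde Z_i^2.
\]
The latent entries of $Z$ have fourth cumulant $\Delta/2$. Thus (\ref{ident}) gives $EU=\Delta EV$, with $EV=\sum_i\Sigma_{ii}^2\ge p/M^2$. By (\ref{quad}), $EU^2+EV^2\le Cp^2$. Averaging $U$ and $V$ over $\lfloor n/4\rfloor$ disjoint groups and applying (\ref{ratio}) gives error at most $Cn^{-1/2}$.

\medskip\noindent\textit{A path of priors.}
For the lower bound we may assume that $p$ is large, since $\mathcal R\ge c(np)^{-1/2}$. The integer $L\le C\log p$ and the number $\delta$ are chosen below. With the points and weights of Lemma \ref{interp}, define
\[
H_0(a_i)=(1-\eta)1_{\{i=1\}}+\eta/L,\qquad
\frac{d}{ds}H_s(a_i)=\sum_jc_{ij}H_s(a_j)-H_s(a_i).
\]
Put $T=e^{-C_1L}$, with $C_1$ so large that $T(1+\max_j\sum_i|c_{ij}|)\le\eta/(4L)$. For $0\le s\le T$, the measure $H_s$ has mass one and $\|H_s-H_0\|_{TV}\le\eta/(2L)$. It is therefore a probability measure, with $H_s(a_1)\ge1-\eta$ and $H_s(a_i)\ge\eta/(2L)$.

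Let $A=O\operatorname{diag}(\theta_1,\dots,\theta_p)O\T$, where $O$ is Haar orthogonal and the $\theta_i$ are independent draws from $H_s$. Give the entries of $\mathcal Y$ the density $f_t$ with $t=\delta^{1/4}e^{2s}$. This is a prior on $\Theta$ with the restrictions stated in the theorem, and under it
\[
\Delta=-2\delta e^{8s}.
\]
Let $\mathbb P_s$ be the law of $A\mathcal Y$. By Chernoff's bound, outside an event of probability $p^{-3}$, every $a_i$ has multiplicity at least $\eta p/(4L)$ and $a_1=1$ has multiplicity at least $(1-2\eta)p$.

\medskip\noindent\textit{The derivative along the path.}
Let $\mathbb Q_\theta$ be the law of $A\mathcal Y$ at time $s$ when $\theta_1$ is set equal to the real number $\theta$. By exchangeability,
\begin{equation}\label{der}
\frac{d\mathbb P_s}{ds}=p\sum_jH_s(a_j)\Big(\sum_ic_{ij}\mathbb Q_{a_i}-\mathbb Q_{-a_j}\Big)
+\Big\{p\sum_jH_s(a_j)(\mathbb Q_{-a_j}-\mathbb Q_{a_j})+\mathbb D\Big\},
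\end{equation}
where $\mathbb D(\cdot)=-2E\{1_{\{A\mathcal Y\in\cdot\}}\sum_{i,k}h(Y_{ik})\}$ comes from the change in $t$. Let $v$ be the first column of $O$.

For the first term, let $A_1$ be the matrix obtained with $\theta_1=1$. The matrix with $\theta_1=\theta$ is $A_1\{I+(\theta-1)vv\T\}$. Given $A_1$, the vector $v$ is uniform on the sphere of its eigenspace for the eigenvalue $1$. Multiplication by $A_1$ does not increase total variation. Lemmas \ref{spike} and \ref{interp}, with $1+\sum_i|c_{ij}|\le1/T$, bound the norm of the first term by
\[
Cp\,y^{-c_1L}+C/(Tp).
\]

For the second term, reversing the sign of $\theta_1$ replaces $A$ by $A(I-2vv\T)$. Given $A$, the vector $v$ has the law in Lemma \ref{refl}, with the $V_j$ equal to the eigenspaces of $A$. Conditionally on $A$, this term is the image under $\mathcal Y\mapsto A\mathcal Y$ of the signed measure with density
\[
p\Big\{E_v\prod_k\ell_v(Y_k)-1\Big\}-2\sum_{i,k}h(Y_{ik}).
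\]
If $\delta^{1/2}L\le c$, Lemma \ref{refl} applies with $d=\eta p/(4L)$. The norm of the second term is then at most $CL^4(\sqrt n\,\delta+n\delta^2)+C/p$, where $C/p$ covers the exceptional multiplicities. Integrating (\ref{der}), we obtain
\begin{equation}\label{tv}
\|\mathbb P_T-\mathbb P_0\|_{TV}\le C\big\{Tp\,y^{-c_1L}+TL^4(\sqrt n\,\delta+n\delta^2)+1/p\big\}.
\end{equation}

\medskip\noindent\textit{Choice of parameters.}
Take
\[
L=L_0+\Big\lceil\frac{\log p}{C_1+c_1\log y}\Big\rceil,\qquad\delta=c_2L^{-4}(nT)^{-1/2}.
\]
With $c_3=c_1/C_1$, we have $1\le y^{1/(1+c_3\log y)}\le e^{1/c_3}$, and so
\[
T\asymp p^{-1/(1+c_3\log y)}\asymp n^{-1/(1+c_3\log y)}.
\]
In particular $nT\ge c$, so $\delta^{1/2}L\le C\sqrt{c_2}$. The braces in (\ref{tv}) contain at most $e^{-C_1L_0}+c_2+c_2^2+1/p$. Choose first $L_0$ large, then $c_2$ small, and then $p$ large. The conditions of the three lemmas now hold, and $\|\mathbb P_T-\mathbb P_0\|_{TV}\le1$. Le Cam's inequality gives
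\[
\mathcal R(n,p)\ge\tfrac12\delta(e^{8T}-1)\ge4c_2L^{-4}\sqrt{T/n}.
\]
Finally, $L^{-4}\ge c_aT^a$ for each fixed $a>0$. Since $y\ge1+\epsilon$, we can fix $a$ so small that
\[
\frac{1/2+a}{1+c_3\log y}\le\frac1{2+c_3\log y}.
\]
This gives the stated lower bound.\eop

\end{document}
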